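\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\plog}{\mathrm{polylog}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\dist}{dist}

\title{Sparse FEONet with Analytic Activations: Nearly Optimal Depth for Uniformly Well-Posed Quasilinear Elliptic Problems}
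\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse FEONet, introduced by Ko, Kim and Shin, has one neuron per finite element node in each layer and connects only nearby nodes. Its approximation theory covers linear equations and gives no bound on the depth. We prove a quantitative approximation theorem for nonlinear equations. We consider piecewise linear elements on quasi-uniform, locally connected meshes of small size $h$, in a polytope that is bi-Lipschitz to a cube of any dimension. The equation is quasilinear and elliptic, with an efficiently computable nonlinearity whose derivatives are bounded and Lipschitz. The discrete problem must be uniformly well posed, but need not be monotone. If the activation is analytic and not affine on some interval, as Swish is, then a nearest-neighbor network of depth $h^{-1}\plog(1/(h\eps))$ approximates the discrete solution operator with $H^1$ error $\eps$, uniformly on any fixed ball of loads in $H^{-1}$. No additional neuron is used, and the weights have polylogarithmically many bits. Depth of order $h^{-1}$ is necessary. In contrast, a sufficiently accurate ReLU network of the same width must be affine on the ball of half the radius, whatever its depth.
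\end{abstract}

\section{Introduction}

Operator networks replace the repeated solution of a partial differential equation by the evaluation of one trained map. The finite element operator network (FEONet) \cite{LKH} predicts the coefficients of a finite element solution and is trained on the Galerkin residual; its error is analyzed for linear equations in \cite{HKL}. To reduce the cost on fine meshes, Ko, Kim and Shin \cite{KKS} introduced Sparse FEONet. Each layer has one neuron for each of the $N$ unknowns, and neurons are connected only when their nodes are at most $r$ mesh edges apart. They proved that every invertible matrix is a product of matrices with this pattern. It follows that the network approximates the solution operator of a linear problem at some finite depth.

Linearity is essential to that argument. As noted in \cite{KKS}, networks whose width equals the input dimension are not universal. Yet the residual loss applies to nonlinear equations, and the experiments in \cite{KKS} include the viscous Burgers equation. Two questions therefore arise. Can this architecture represent a nonlinear solution operator? If so, how must its depth and connectivity grow as the mesh size $h$ decreases?

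Two lines of earlier work bear on these questions. The first concerns narrow networks \cite{HS,KL}. Building on \cite{Tes}, Hwang \cite{Hw} showed that dense leaky ReLU networks of width $N$ approximate the diffeomorphisms of $\R^N$, and that width $N+2$ suffices for general activations. These results do not bound the depth. The second line emulates iterative solvers. It gives bounds for nonlinear variational problems \cite{MLLR}, for semilinear parabolic equations \cite{Sch}, and, with depth about $h^{-1}$, for positive definite linear finite element systems \cite{DMU}. An iterative solver stores the load, the iterate and the residual side by side. Sparse FEONet cannot do this, since the load already occupies every neuron.

The contributions of this paper are as follows. We work with piecewise linear elements on the meshes described in Section~\ref{sec:prelim}. We assume that the equation is elliptic with bounded Lipschitz derivatives, that the discrete problem is uniformly well posed, and that its residual can be evaluated efficiently. First, for an activation that is analytic and not affine on an interval, and for small $h$, we show that depth
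\[
L\le C\Bigl(1+\frac1{rh}\Bigr)\log^{\mu}\frac1{h\eps}
\]
suffices for $H^1$ error $\eps$ on a whole ball of loads in $H^{-1}$ (Theorem~\ref{thm:main}). The accuracy may be arbitrarily far below the discretization error. The coefficients may be merely measurable in space, and the problem may be indefinite. The Burgers equation is covered for any fixed viscosity and any fixed size of the data. Next, we deduce a generalization bound for minimizers of the FEONet loss among networks with weights of bounded bit length (Corollary~\ref{cor:gen}). Lastly, we prove that $Lr\ge c/h$ is necessary, and that the ReLU theorem of \cite{KKS} has no nonlinear counterpart (Theorem~\ref{thm:lower}).

The proof replaces the transvections of \cite{KKS} by nonlinear maps that move the load in one direction each. They arise from adding rank-one mass terms to the equation, from coarse scales to fine ones. Most of these maps depend essentially on a small patch of the mesh, so the neurons around the patch can be borrowed as memory. The few coarse maps depend on every neuron and need a separate argument.

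Several ingredients come from elsewhere. The decay estimate follows the method of numerical homogenization \cite{MP,Ow}; see \cite{Ve,LP} for nonlinear problems. Splitting a map close to the identity into single-coordinate maps is used in \cite{Tes}. Computing, copying and uncomputing is due to Bennett \cite{Be}, and borrowing occupied memory is the theme of catalytic computation \cite{BCKLS}. For coupling flows, a padded coordinate is used in \cite{Lyu}, and digits are packed to avoid padding in \cite{KMR}. Our shifted grids go back to Kolmogorov \cite{Ko}.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:method} factors the solution operator. Section~\ref{sec:theory} realizes the factors in the network and proves the main theorems. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

Let $D\subset\R^d$ be a Lipschitz polytope with $\overline D=\Phi([0,1]^d)$ for a bi-Lipschitz map $\Phi$. We consider
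\begin{equation}\label{eq:pde}
-\operatorname{div}\ba(x,u,\nabla u)+b(x,u,\nabla u)=f\quad\text{in }D,\qquad u=0\quad\text{on }\partial D,
\end{equation}
under the following assumption.
\begin{itemize}
\item[(A1)] The functions $\ba(x,t,\xi)$ and $b(x,t,\xi)$ are measurable in $x$ and vanish at $(t,\xi)=0$. Their derivatives in $(t,\xi)$ exist, are bounded, and are Lipschitz in $(t,\xi)$, uniformly in $x$. Moreover, $\zeta^T(\partial_\xi\ba)\zeta\ge\tilde a|\zeta|^2$ for all $\zeta\in\R^d$, with $\tilde a>0$.
\end{itemize}

\subsection{Finite element methods}

We take a shape-regular, quasi-uniform family of conforming simplicial meshes. Let $\V_h\subset H^1_0(D)$ be the space of continuous piecewise linear functions, with interior nodes $x_1,\dots,x_N$ and nodal basis $\phi_i$. Let $d_G$ be the distance in the graph of mesh edges between interior nodes. We assume that the meshes are \emph{locally connected}, meaning that $d_G(i,j)\le C|x_i-x_j|/h$. The uniform meshes of \cite{KKS} have this property.

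Functions in $\V_h$ are identified with nodal vectors and functionals with load vectors, so that $\ip fv=f^Tv$. We write $\|v\|$ for the $L^2$ norm, $\|v\|_1=\|\nabla v\|$, and $\|\cdot\|_{-1}$ for the norm dual to $\|\cdot\|_1$ on $\V_h$. The Galerkin problem is $F(u)=f$, where
\[
\ip{F(u)}{v}=\int_D\ba(x,u,\nabla u)\cdot\nabla v+b(x,u,\nabla u)\,v\,\mathrm dx,\qquad u,v\in\V_h.
\]
A \emph{circuit} is a finite sequence of additions and multiplications applied to inputs and real constants. We assume the following, with constants independent of $h$.
\begin{itemize}
\item[(A2)] There is $\gamma>0$ such that $\gamma\|u-v\|_1\le\|F(u)-F(v)\|_{-1}$ for all $u,v\in\V_h$.
\item[(A3)] There are $C,q$ such that, for $0<\eta\le h$, each component of $F$ is evaluated with error at most $\eta$, for nodal values of modulus at most $1/\eta$, by a circuit in the neighboring nodal values with at most $C\log^q(1/\eta)$ operations. Its constants and intermediate values are bounded by $\exp(C\log^q(1/\eta))$.
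\end{itemize}
By (A1), (A2) and invariance of domain, $F$ is a uniformly bi-Lipschitz diffeomorphism with $F(0)=0$. Throughout, $J$ denotes a Jacobian of $F$ or an average of Jacobians. It is the matrix of a linear elliptic operator with bounded coefficients, and
\begin{equation}\label{eq:garding}
\ip{Jv}{v}\ge\tfrac12\tilde a\|\nabla v\|^2-C\|v\|^2.
\end{equation}

\subsection{Sparse finite element operator networks}

A \emph{Sparse FEONet} of depth $L$ and connectivity $r\in\mathbb N$ (called $C_\ell$ in \cite{KKS}) is a map $\NN:\R^N\to\R^N$ given by
\[
z^{(0)}=f,\qquad z^{(j)}=\sigma\bigl(W^{(j)}z^{(j-1)}+b^{(j)}\bigr)\quad(1\le j<L),\qquad \NN(f)=W^{(L)}z^{(L-1)}+b^{(L)},
\]
where $W^{(j)}\in\R^{N\times N}$ and $W^{(j)}_{ik}=0$ whenever $d_G(i,k)>r$.

Except in Theorem~\ref{thm:lower}, $\sigma$ is real analytic and not affine on some open interval. Examples are Swish, GELU, tanh and softplus. Affine changes of the argument and the value of $\sigma$ can be absorbed in the weights. We may therefore assume that
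\begin{equation}\label{eq:sigma}
\sigma(t)=t+c_\sigma t^2+O(t^3),\qquad c_\sigma\ne0,
\end{equation}
and that $\sigma$ is analytic with $\sigma'\sigma''\neq0$ on an interval $[-2t_1,2t_1]$.

\subsection{Conventions}

We fix $R>0$, take $h$ small and $0<\eps\le1/2$, and put $\ell=\log(1/(h\eps))$. Constants may depend on $D$, $R$, $\sigma$, the mesh constants and the constants in (A1)--(A3), but not on $h$, $\eps$ or $r$. We write $\plog$ for a bound $C\ell^C$ and $\poly$ for a bound $e^{C\ell}$. A quantity is \emph{moderate} if its modulus is at most $\exp(\plog)$. All norms on $\R^N$ used below are equivalent up to factors $\poly$. By an inverse inequality, $DF$ has Lipschitz constant $\poly$.

A map is evaluated \emph{accurately} if, for any prescribed constant $K$, the error can be made at most $\eta=e^{-K\ell}$ for all arguments of size at most $1/\eta$. The bounds $\plog$ may depend on $K$.

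A circuit is \emph{small} if it has $\plog$ operations and moderate constants and values. On moderate ranges, small circuits approximate $|t|$, and $1/t$ for positive $t$ with $1/t$ moderate, to any error whose reciprocal is moderate. Indeed, after scaling, the iteration $s\mapsto s(3-s^2)/2$ approximates the sign, and $s\mapsto s(2-ts)$ approximates the reciprocal. Polynomial approximation does the same for a fixed analytic function on a compact interval. We therefore allow these functions, as well as maxima and minima, in small circuits.

\section{Methodology: Factorization of the Solution Operator}\label{sec:method}

The idea is to add a growing mass term $P$ to $F$. If $F(u)=f$, then $u$ also solves the modified problem with load $f+Pu$. When $P$ is a large multiple of the identity, this load is nearly a multiple of $u$. We reach that stage by rank-one changes of $P$.

\subsection{Penalties and localization}

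Let $\QQ_k$ consist of the images under $\Phi$ of the dyadic cubes of side $2^{-k}$, which we call \emph{cells}. Choose $k_h$ with $2^{-k_h}\simeq h$ such that every cell of $\QQ_{k_h}$ has a node in its interior, and put $H_k=2^{-\min(k,k_h)}$. The \emph{terms of level $k$} are the vectors $p$ defined by
\[
\ip pv=2^k|Q|^{-1/2}\int_Qv\,\mathrm dx\quad(Q\in\QQ_k,\ k\le k_h),\qquad
\ip pv=2^kh^{d/2}v(x_i)\quad(1\le i\le N,\ k>k_h).
\]
Let $\omega_p$ be $Q$ or $\operatorname{supp}\phi_i$, respectively. These sets have bounded overlap and diameter at most $CH_k$, and $|\ip pv|\le C2^k\|v\|_{L^2(\omega_p)}$.

Let $P_k=\sum pp^T$, summed over the terms of level $k$. A \emph{penalty of level $k$} is a matrix $P=\sum\theta_p\,pp^T$, summed over the terms of levels $k$ and $k+1$, where $0\le\theta_p\le2$ and $\theta_p\ge1$ throughout at least one of the two levels. Put $\en v_k^2=\|\nabla v\|^2+4^k\|v\|^2$. The Poincar\'e inequality on cells, or equivalence of norms on elements, gives $\en v_k^2\simeq\|\nabla v\|^2+\ip{Pv}v$. By \eqref{eq:garding}, there is a constant $k_0$ such that
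\begin{equation}\label{eq:coercive}
\ip{(J+P)v}{v}\ge c\,\en v_k^2,\qquad|\ip{(J+P)v}{v'}|\le C\,\en v_k\en{v'}_k
\end{equation}
for every penalty of level $k\ge k_0$. Only such levels are used. Thus $F+P$ is strongly monotone and Lipschitz, and we write $U_P=(F+P)^{-1}$.

\begin{lemma}[Localization]\label{lem:loc}
Let $P$ be a penalty of level $k$ and $\omega\subset D$. Let $B$ be a set of nodes that contains all nodes within distance $\rho H_k$ of $\omega$. Let $u_B$ be the Galerkin solution of $F(u)+Pu=g$ in $\V_B=\operatorname{span}\{\phi_i:i\in B\}$. Then, with the norm restricted to $\omega$,
\[
\en{U_P(g)-u_B}_{k,\omega}\le Ce^{-c\rho}\|g\|_{-1}.
\]
\end{lemma}

\begin{proof}
Put $e=U_P(g)-u_B$. For an average $J$ of Jacobians, $\ip{(J+P)e}v=0$ for all $v\in\V_B$. Let $E(t)$ be $\en e_k^2$ restricted to the points within distance $tH_k$ of $\omega$. For $t\le\rho-1$, let $v\in\V_B$ be the nodal interpolant of $\zeta e$, where
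\[
\zeta=\min\{1,(t+1-\dist(\cdot,\omega)/H_k)_+\}.
\]
Since $|\nabla\zeta|\le2^k$, we have $\en v_k\le C\en e_k$ on each element. There is a constant $t_0$ such that $v=e$ within distance $(t-t_0)H_k$ of $\omega$, and such that any element or set $\omega_p$ on which neither $v$ nor $v-e$ vanishes identically lies between the distances $(t\pm t_0)H_k$. Hence
\[
E(t-t_0)\le C\ip{(J+P)v}v=C\ip{(J+P)(v-e)}v\le C_1\bigl(E(t+t_0)-E(t-t_0)\bigr).
\]
This gives $E(t-t_0)\le\frac{C_1}{1+C_1}E(t+t_0)$. We iterate and use $\en e_k\le C\|g\|_{-1}$.
\end{proof}

\subsection{Elementary maps}

\begin{definition}
A map $T(g)=g+\varphi(g)p$ of $\R^N$, with $|p|_\infty=1$ and $\varphi(0)=0$, is \emph{elementary} if $\varphi$ and $D\varphi$ have Lipschitz constants $\poly$ and the \emph{slope} $1+D\varphi(g)p$ lies in $[1/C,C]$ for all $g$.
\end{definition}

Suppose that $p$ is a term of level $k$ or $k+1$, and that $P$ and $P\pm pp^T$ are penalties of level $k$. Then we have the following nonlinear form of the Sherman--Morrison identity:
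\begin{equation}\label{eq:SM}
(F+P\pm pp^T)\circ U_P(g)=g\pm\ip p{U_P(g)}\,p.
\end{equation}
After normalizing $p$, this map is elementary for $k=O(\ell)$. Indeed, for the plus sign the slope is $1+\ip p{(J+P)^{-1}p}$, which lies in $[1,C]$ by \eqref{eq:coercive}. For the minus sign, the map is the inverse of one with the plus sign.

It remains to pass from $F$ to $F+P_{k_0}$. For an indefinite problem, the operators in between can be singular, so another path is needed. Write $U=U_{P_{k_0}}$ and
\[
\Theta(g)=F(U(g))=g-P_{k_0}U(g).
\]
By (A2), $\Theta$ is uniformly bi-Lipschitz for $\|\cdot\|_{-1}$. It moves points only along $Y=\operatorname{ran}P_{k_0}$, a space of bounded dimension $\nu$.

\begin{lemma}\label{lem:holder}
There is $\alpha\in(0,1)$, independent of $h$, such that $\|D\Theta(g)-D\Theta(g')\|\le C\|g-g'\|_{-1}^\alpha$ in the operator norm induced by $\|\cdot\|_{-1}$.
\end{lemma}

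\begin{proof}
Let $J,J'$ be the Jacobians of $F$ at $U(g),U(g')$. For a term $p$ of level $k_0$, put $z_p=(J+P_{k_0})^{-T}p$. We first prove an estimate of Meyers type: $\|\nabla z_p\|_{L^s}\le C$ for some fixed $s>2$.

Let $I_h$ be the Scott--Zhang projection onto $\V_h$, which is uniformly bounded on $W^{1,s}_0(D)$ for each $1<s<\infty$ \cite{SZ}. The form
\[
\mathcal B(v,v')=\ip{(J+P_{k_0})I_hv'}{I_hv}+\int_D\nabla(v-I_hv)\cdot\nabla(v'-I_hv')\,\mathrm dx
\]
defines a uniformly bounded operator $W^{1,s}_0\to W^{-1,s}$, and it is uniformly coercive for $s=2$. Both families of spaces are complex interpolation scales \cite{JK}. By \v Sne\u\i berg's theorem \cite[Appendix~A]{ABES}, an operator that is bounded between two such scales and invertible at an interior index is invertible at nearby indices. The range of indices and the bound on the inverse depend only on the given bounds. Since $\mathcal B(z_p,v')=\ip p{I_hv'}$, the estimate follows.

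For a load $g''$, put $v=(J'+P_{k_0})^{-1}g''$. The resolvent identity gives
\[
\bigl(D\Theta(g)-D\Theta(g')\bigr)g''=\sum_p\ip{(J-J')v}{z_p}\,p .
\]
The coefficients of $J-J'$ are bounded by $C$ in $L^\infty$ and by $C\|g-g'\|_{-1}$ in $L^2$. Their norm in $L^{2s/(s-2)}$ is therefore at most $C\|g-g'\|_{-1}^{1-2/s}$. H\"older's inequality completes the proof.
\end{proof}

\begin{theorem}[Factorization]\label{thm:fact}
Assume (A1) and (A2). There are $n_T=O(N\ell)$ elementary maps $T_j$, an integer $k_1=O(\ell)$, and a map $\Sigma$ that is the identity or the sign change of one coordinate, such that
\[
\bigl\|4^{-k_1}h^{-d}\,T_{n_T}\circ\dots\circ T_1(\Sigma f)-F^{-1}(f)\bigr\|_1\le\eps/2\qquad\text{for }\|f\|_{-1}\le R.
\]
Every composition of consecutive factors has Lipschitz constant $\poly$. Apart from boundedly many \emph{initial factors}, each factor has the form \eqref{eq:SM} at a level $k_0\le k<k_1$.
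\end{theorem}

\begin{proof}
The initial factors will represent $\Theta^{-1}=(F+P_{k_0})\circ F^{-1}$. Put $\Theta_t(g)=\Theta(tg)/t$ for $0<t\le1$, and $\Theta_0=D\Theta(0)$. These maps are uniformly bi-Lipschitz, fix $0$, and move points along $Y$. For an integer $n$,
\[
\Theta^{-1}=K_n\circ\dots\circ K_1\circ\Theta_0^{-1},\qquad K_j=\Theta_{j/n}^{-1}\circ\Theta_{(j-1)/n}.
\]

The determinant of $\Theta_0$ is that of its restriction to $Y$. We can thus write $\Theta_0^{-1}=M\Sigma$, where $\det M\in[1/C,C]$ and $M-I$ has rank at most $\nu+1$. In orthogonal coordinates adapted to the range of $M-I$, the matrix $M$ differs from $I$ in boundedly many rows. Gaussian elimination with pivoting writes it as a product of one coordinate dilation by $\det M$ and boundedly many transvections $I+pp'^T$, $p'^Tp=0$, of norm $\poly$. All of these are elementary.

Choose a constant $R'$ with $\|\Theta_t^{-1}(f)\|_{-1}\le R'$ for all $t$ and all $\|f\|_{-1}\le R$. Since $D\Theta_t(g)=D\Theta(tg)$, Lemma~\ref{lem:holder} gives
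\[
\|K_j(g)-g\|_{-1}\le Cn^{-\alpha},\qquad\|DK_j(g)-I\|\le Cn^{-\alpha^2}\qquad\text{for }\|g\|_{-1}\le2R'.
\]
Let $\beta$ be a $C^1$ piecewise polynomial equal to $1$ on $[0,R'^2]$ and to $0$ on $[4R'^2,\infty)$. With a basis $\pi_1,\dots,\pi_\nu$ of $Y$ that is orthonormal for $\|\cdot\|_{-1}$, write
\begin{equation}\label{eq:cut}
\beta(\|g\|_{-1}^2)\,(K_j(g)-g)=\sum_{i=1}^\nu\varphi_i(g)\pi_i,\qquad K^{(i)}=\mathrm{id}+\sum_{i'\le i}\varphi_{i'}\pi_{i'}.
\end{equation}
For a large constant $n$, the left side is $\frac14$-Lipschitz on $\R^N$. Each $K^{(i)}$ is then invertible, and
\begin{equation}\label{eq:split}
K^{(i)}\circ(K^{(i-1)})^{-1}=\mathrm{id}+\bigl(\varphi_i\circ(K^{(i-1)})^{-1}\bigr)\pi_i
\end{equation}
is elementary, with slope in $[\frac23,\frac43]$. The composition of these $\nu$ maps equals $K_j$ on the ball of radius $R'$. This gives the initial factors.

For $k=k_0,\dots,k_1-1$, we now add the terms of level $k+1$ one at a time and then remove those of level $k$. The order within each of these two sweeps is arbitrary. The maps \eqref{eq:SM} telescope, so a composition of consecutive ones equals $(F+P')\circ U_P$ for two penalties $P,P'$ and has Lipschitz constant $\poly$. If $k_1>k_h$, the final load is $f+4^{k_1}h^dF^{-1}(f)$. A suitable $k_1=O(\ell)$ gives the error bound.
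\end{proof}

\section{Theoretical Analysis}\label{sec:theory}

We now realize the factors in the network. It is convenient to regard the neurons as real \emph{registers} and to describe the construction as a program.

\subsection{Programs on the mesh}

An \emph{array} of side $m$ is a set of registers distributed over the sites $\{1,\dots,m\}^d$, with at least one and at most $\plog$ at each site. Assigning the nodes to the cells of $\QQ_{k_h}$ makes the mesh an array of side $m_h=2^{k_h}\simeq1/h$, with boundedly many registers per site. A \emph{box} is a cubical subarray. A \emph{gate} is one of the following operations on registers whose sites are at distance at most $C$:
\begin{itemize}
\item[(G1)] a swap, or $z_i\leftarrow\alpha z_i+\alpha'z_j+\alpha''$ with $\alpha\ne0$ and $j\ne i$;
\item[(G2)] $z_i\leftarrow z_i\pm z_jz_k$ with $j,k\ne i$;
\item[(G3)] $z_i\leftarrow\sigma(z_i)$.
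\end{itemize}
A \emph{step} is a set of gates on disjoint registers. A \emph{program} is a sequence of steps, and their number is its \emph{length}. A program without (G3) is \emph{reversible}: its inverse is a program of the same length. A \emph{shear} is an operation that adds to some registers a function of the others.

\begin{definition}
A program is \emph{tame} on a set of inputs if the following hold.
\begin{itemize}
\item Its length, its coefficients $\alpha^{\pm1},\alpha',\alpha''$, and all register contents are moderate.
\item Only $\plog$ steps contain (G2) or (G3), and all arguments of $\sigma$ lie in $[-t_1,t_1]$.
\item Every run of consecutive affine steps, and its inverse, has a moderate Lipschitz constant.
\end{itemize}
\end{definition}

We use three facts repeatedly.

\emph{Perturbation.} A tame program consists of $\plog$ pieces, each with a moderate Lipschitz constant within distance $t_1$ of the exact states. Hence there is a moderate $M_0$ such that errors of size $\delta\le t_1/M_0$, introduced in the input and after each step, change every state by at most $M_0\delta$.

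\emph{Composition.} A sequence of $\plog$ tame programs is tame. Any number of uniformly tame programs on disjoint registers can be run in parallel. We pad their affine runs so that the other steps are simultaneous, which costs a factor $\plog$ in length.

\emph{Routing.} Every permutation of an array of side $m$ takes $m\,\plog$ steps of swaps. With one register per site, $O(m)$ steps suffice \cite{ACG}. In general, write the permutation as a product of two involutions. Transpositions within a site take one step. The others split into $\plog$ classes in which no two share a site, and the classes are routed one after another.

\begin{lemma}\label{lem:net}
Let a program of length $T$ on the mesh be tame on a set $X$. For each $r$, it is approximated within $\eta$ on $X$ by a Sparse FEONet of connectivity $r$ and depth $CT/r+\plog$, whose weights and biases have $\plog$ bits.
\end{lemma}

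\begin{proof}
By polarization, (G2) reduces to (G1) and $z_i\leftarrow z_i+z_j^2$. Consider the sequence
\[
z_i\leftarrow z_i-\frac{z_j}{c_\sigma\delta},\qquad z_j\leftarrow\frac{\sigma(\delta z_j)}{\delta},\qquad z_i\leftarrow z_i+\frac{z_j}{c_\sigma\delta}.
\]
By \eqref{eq:sigma}, it adds $z_j^2$ to $z_i$ and preserves $z_j$, up to a moderate multiple of $\delta$. By the perturbation bound, a moderate $1/\delta$ gives a tame program without (G2) and with error at most $\eta/3$.

By local connectivity and a coloring, each affine step splits into boundedly many steps whose gates act along mesh edges. We merge up to $r$ consecutive such steps into one weight matrix. Between two layers, a register that is not subject to (G3) passes through $z\mapsto\sigma(\delta'z)/\delta'=z+O(\delta'z^2)$, as in \cite{KL,KKS}. A moderate $1/\delta'$ again suffices. All weights are now moderate. Rounding them to multiples of $2^{-B}$ changes each layer by a moderate multiple of $2^{-B}$, so $B=\plog$ is enough. This last argument applies equally after the normalization \eqref{eq:sigma} is undone.
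\end{proof}

An \emph{$(m,s)$-machine} for a map $\varphi$ is a tame reversible program of length $m\,\plog$ on an array of side $m$ with $s\le\plog$ registers per site. It starts with the arguments in some registers and \emph{zero in all others}, and it ends with $\varphi$, up to an error $\eta$, in some registers. The mesh has no empty registers, but it can lend occupied ones.

\begin{lemma}[Borrowing]\label{lem:borrow}
Let $\varphi$ have an $(m,s)$-machine. Let $I,O,Z$ be disjoint sets of registers in a box of the mesh of side $m'\ge3sm$, where $I$ holds the arguments, $O$ has one register for each component of $\varphi$, and $|Z|\le sm^d$. Suppose that all contents are moderate. Then a tame reversible program of length $m'\,\plog$ in this box performs $z_O\leftarrow z_O+\varphi(z_I)$ with error at most $2\eta$. All other registers are restored exactly, and the increment does not depend on $z_O$ or $z_Z$.
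\end{lemma}

\begin{proof}
The box has at least $3sm^d$ registers. We can therefore choose registers outside $I\cup O\cup Z$ to serve as the empty registers of the machine. Multiply them by a small $\delta>0$. Route the registers so that each site of the machine occupies a block of side $s$. A step of the machine is then simulated in $\plog$ steps, by routing within groups of nearby blocks.

Run the machine. By the perturbation bound, a moderate $1/\delta$ makes its result correct within $2\eta$. Route the result next to $O$, add it to $z_O$, and route back. Finally, undo the machine, the first routing and the scaling. None of these uses the values in $O$ or $Z$, so they are undone exactly.
\end{proof}

\subsection{Fine factors}

Let $\omega$ have diameter at most $CH_k$. By Lemma~\ref{lem:loc}, $U_P(g)$ is given accurately on $\omega$ by $u_B$, where $B$ is a box of side $m_k=\min\{m_h,\lceil C\ell H_k/h\rceil\}$. We call $B$ a \emph{patch}.

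\begin{lemma}\label{lem:solver}
Assume also (A3). For a penalty of level $k\le k_1$ and a patch $B$, the map $g|_B\mapsto u_B$ has an $(m_k,s)$-machine, with $s=\plog$ independent of $k$.
\end{lemma}

\begin{proof}
Let $A$ be the stiffness matrix of $-\Delta$, and let $A_B$ be the restriction of $A+4^kh^dI$ to $\V_B$. Its quadratic form is equivalent to $\en\cdot_k^2$. Its spectrum lies in an interval whose endpoints have ratio at most $C(H_k/h)^2$. Chebyshev polynomials provide a polynomial $\Psi$ of degree $O(H_k/h)$ with $\frac12\le t\Psi(t)\le\frac32$ on this interval. By \eqref{eq:coercive}, for a small constant $\tau$, the iteration
\[
u\leftarrow u-\tau\,\Psi(A_B)\bigl(F(u)+Pu-g\bigr)\big|_B
\]
contracts by a constant factor in the norm defined by $\Psi(A_B)^{-1}$. Thus $O(\ell)$ iterations suffice, and we give each of them fresh registers.

We evaluate $F$ at all nodes in parallel, using (A3). Applying $P$ requires sums over the supports of the terms and copies of these sums. Both are obtained by $O(m_k)$ steps of additions along the coordinate directions, after a bounded coloring of the terms.

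To apply $\Psi(A_B)$ to a vector $v_0$, we use its Chebyshev expansion, whose coefficients have size $\poly$. The recurrence is $v_{j+1}=2Xv_j-v_{j-1}$, where $X$ is a sparse symmetric matrix with $\|X\|_2\le1$. We overwrite $v_{j-1}$ by $v_{j+1}$ and accumulate the sum in a third vector. This uses only (G1) and boundedly many registers per site. The $j$th power of the transfer matrix of the recurrence, and its inverse, have norm $O(j)$. Hence the program is tame.
\end{proof}

For an elementary map we may assume that $p_{i_0}=1$ for some $i_0$. Write $g=\bx+yp$ with $y=g_{i_0}$. This change of coordinates is a linear shear, and the map becomes
\begin{equation}\label{eq:scalar}
y\mapsto\psi_\bx(y)=y+\varphi(\bx+yp),\qquad\bx\text{ unchanged}.
\end{equation}
Shears preserve volume, so they cannot produce this map alone. The next lemma obtains the change of volume from $\sigma$.

\begin{lemma}[Scalar update]\label{lem:scalar}
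Let $\psi:\R\to\R$ satisfy $1/C\le\psi'\le C$ and $|\psi(0)|+\operatorname{Lip}(\psi')\le\poly$. The map $(y,t)\mapsto(\psi(y),t)$ is realized accurately by boundedly many gates (G1), (G3) and accurate shears between the two registers. The functions in the shears are evaluated accurately by small circuits that call an accurate evaluation of $\psi$. The gates and circuits depend on $\psi$ only through the stated bounds.
\end{lemma}

\begin{proof}
The value $\psi^{-1}(y')$ is found by $O(\ell)$ steps of $y\leftarrow y-(\psi(y)-y')/C$. Take $1/\delta=\poly$ large, and perform each shear with error at most $\delta^2$. Below, $O(\delta)$ includes a factor $\poly$ that is independent of $\delta$.

First replace $t$ by $y'=\delta t+\psi(y)$. Then replace $y$ by
\[
t'=\frac{\psi^{-1}(y')-y}{\delta}=\frac t\lambda+O(\delta),\qquad\text{where}\quad\frac1\lambda=\frac{\psi^{-1}(y'+\delta)-\psi^{-1}(y')}{\delta}.
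\]
The number $\lambda\in[1/C,C]$ is a function of $y'$, and it remains to multiply $t'$ by it. For a large constant $n$, the equation $\sigma'(\tau)=\lambda^{1/n}$ defines $\tau\in[-t_1/2,t_1/2]$ as an analytic function of $\lambda$. The sequence
\[
t'\leftarrow\delta t'+\tau,\qquad t'\leftarrow\sigma(t'),\qquad t'\leftarrow\bigl(t'-\sigma(\tau)\bigr)/\delta
\]
multiplies $t'$ by $\lambda^{1/n}$, up to $O(\delta)$. We repeat it $n$ times and swap the registers.
\end{proof}

We fix $s=\plog$ large enough for the machines in this subsection and the next. Let $k_*$ be the least $k>k_0$ with $3sm_k\le m_h$, and put $m_*=m_{k_*}$. Until Lemma~\ref{lem:bounded}, we assume that
\begin{equation}\label{eq:regime}
\ell\le h^{-\kappa}
\end{equation}
for a sufficiently small $\kappa>0$. Then $k_*$ exists, $k_*\le k_h$, $2^{k_*}=\plog$ and $m_*\ge h^{-1/2}$. The finitely many polylogarithmic quantities below are then smaller than $m_*$. In particular they are at most $1/h$, so the exponents in the bounds $\poly$, and hence the accuracy constants $K$ and the number $s$, can be fixed before $k_*$.

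Factors of level $k\ge k_*$ are called \emph{fine}. The remaining ones, including the initial factors, are called \emph{coarse}. There are $\plog$ coarse factors.

\begin{proposition}\label{prop:fine}
Under \eqref{eq:regime}, and for a suitable order within the sweeps, the composition of the fine factors is realized accurately by a tame program of length $h^{-1}\plog$.
\end{proposition}

\begin{proof}
For a factor of level $k$, choose a box of side $3sm_k$ that contains its patch. Choose a register $t$ in this box outside the patch. We pass to the coordinates \eqref{eq:scalar}, apply Lemma~\ref{lem:scalar} to $\psi_\bx$, and change back. Here $\bx$ is frozen at its initial value. By Lemmas~\ref{lem:loc} and~\ref{lem:solver}, $\psi_\bx$ is evaluated accurately from the entries of $\bx$ in the patch. Every shear involved thus has an $(m_k,s)$-machine, and Lemma~\ref{lem:borrow} performs it within the box.

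Within one sweep, each box meets only $\plog$ others. We color the factors with $\plog$ colors so that boxes of equal color are disjoint, and we order the sweep by color. Programs of equal color act on disjoint registers, so running them in parallel gives exactly the same result as running them in order. There are $O(\ell)$ sweeps, which gives the length. By the Lipschitz bound in Theorem~\ref{thm:fact}, the total error is at most $\poly$ times the error of one factor.
\end{proof}

\subsection{Coarse factors}

A coarse factor depends on the whole load. We first show that it can be evaluated by visiting one patch at a time while remembering only $\plog$ numbers.

Put $P_*=P_{k_*}$. Consider vectors $g'=\theta g+\sum_j\lambda_jv_j$, where $\theta\in[0,1]$ and the $\plog$ vectors $v_j$ are fixed, the $\lambda_j$ have been computed earlier, and $v_j,\lambda_j$ have size $\poly$. For $Q\in\QQ_{k_*}$, let $g'|_Q$ keep only the entries of the nodes assigned to $Q$. A \emph{query} is one of the numbers
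\begin{equation}\label{eq:query}
\ip p{U_{2P_*}(g')},\qquad\ip{g'|_Q}{v},\qquad\ip{g'|_Q}{(A+P_*)^{-1}g'},
\end{equation}
where $p$ is a term of level $k_*$ and $v$ is a fixed vector of size $\poly$.

Each query has an $(m_*,s)$-machine that reads the $\lambda_j$ and one patch of $g$. This follows from Lemmas~\ref{lem:loc} and~\ref{lem:solver}, which also apply to the Laplacian. The vector $g'$ is formed by copying each $\lambda_j$ to all sites, adding its contribution, and undoing the copy. The $\lambda_j$, and any further small circuit, fit into one extra register per site because $\plog\le m_*$. The operations of such a circuit are performed after routing.

\begin{lemma}\label{lem:access}
For every coarse factor, $\varphi(g)$ is evaluated accurately by a small circuit that sees $g$ only through $\plog$ accurate queries.
\end{lemma}

\begin{proof}
Let $P$ be a penalty of level $k<k_*$. Since the cells are nested, $E=2P_*-P$ is positive semidefinite, and $Eu$ is a linear function of the moments $\ip pu$ of level $k_*$. The iteration $u^{j+1}=U_{2P_*}(g+Eu^j)$ can therefore be run on these moments with queries of the first kind. For $e^j=u^j-U_P(g)$ and $|e|_E^2=\ip{Ee}e$, the estimate \eqref{eq:coercive} gives
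\[
c\|e^{j+1}\|_1^2+|e^{j+1}|_E^2\le|e^j|_E\,|e^{j+1}|_E .
\]
Since $|e|_E^2\le C4^{k_*}\|e\|_1^2$, the iteration contracts by the factor $(1+c4^{-k_*})^{-1}$. After $O(4^{k_*}\ell)$ steps we have the moments of $U_P(g)$. This treats the factors \eqref{eq:SM}. It also gives the coordinates of $\Theta(g)-g$ in the basis $\pi_i$.

Next we invert $\Theta$. Let $G(\lambda)\in\R^\nu$ be the coordinate vector of $\Theta(g+\sum\lambda_i\pi_i)-g$. Its zero $\lambda^*$ satisfies
\[
c|\lambda-\lambda^*|\le|G(\lambda)|\le C|\lambda-\lambda^*|.
\]
Suppose that $|\lambda-\lambda^*|\le\rho$. Take a fixed $c/(8C)$-net $\{\xi_j\}$ of the unit ball of $\R^\nu$, and give the point $\lambda+\rho\xi_j$ the weight
\[
\bigl(1-16\,|G(\lambda+\rho\xi_j)|^2/(c\rho)^2\bigr)_+ .
\]
Some weight is at least $3/4$, and every point with positive weight is within $\rho/4$ of $\lambda^*$. The weighted mean is within $\rho/2$ of $\lambda^*$, even if $G$ is known only within $c\rho/100$. Thus $O(\ell)$ repetitions give the coordinates of $\Theta^{-1}(g)-g$.

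A linear functional of $g$ is a sum of queries of the second kind. This treats the linear initial factors and $\Theta_0$, and hence gives the coordinates of $K_j(g)-g$. The matrix $A^{-1}-(A+P_*)^{-1}$ is positive semidefinite of rank at most $2^{dk_*}$. Hence $\|g\|_{-1}^2=\ip g{A^{-1}g}$ is a sum of queries of the third kind and of $\plog$ squares of linear functionals. We can now evaluate \eqref{eq:cut}, and the inverse in \eqref{eq:split} is found by $O(\ell)$ fixed point steps.

All arguments have the form allowed for $g'$. Every loop reduces its error geometrically, and the loops are nested to bounded depth. The errors of the queries are therefore amplified by at most $\poly$.
\end{proof}

Even these $\plog$ numbers have no room in the network. We make room by storing the leading digits of several registers in a single one. Any continuous rounding fails for some inputs, so we use several shifted grids.

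Write $\varrho(t)=\dist(t,\mathbb Z)$. On a moderate range, $\varrho$ is computed by $\plog$ folds $t\mapsto|t-2^i|$ and one minimum. For $0<\vartheta\le1/8$ with $1/\vartheta$ moderate, define
\[
\fr(t)=\tfrac12+\operatorname{median}\Bigl\{\varrho(t)-\tfrac12,\ \vartheta^{-1}\bigl(\tfrac14-\varrho(t+\tfrac14)\bigr),\ \tfrac12-\varrho(t)\Bigr\},\qquad\fl(t)=t-\fr(t).
\]
The function $\fr$ is $\vartheta^{-1}$-Lipschitz and has values in $[0,1]$. If $\varrho(t)\ge\vartheta$, then $\fr(t)$ and $\fl(t)$ are the fractional and integer parts of $t$.

For integers $n\ge16$ and $w\ge1$, put $\Delta=1/(w+1)$ and $\vartheta=\Delta/4$. For $0\le j\le w$, define
\begin{equation}\label{eq:chi}
d_j(z)=\min_{1\le i\le w}\varrho(nz_i+j\Delta),\qquad\chi_j(z)=\frac{(d_j(z)-\vartheta)_+}{\sum_{j'}(d_{j'}(z)-\vartheta)_+}.
\end{equation}
For each $i$, at most one $j$ has $\varrho(nz_i+j\Delta)<\Delta/2$. Hence some $d_j$ is at least $\Delta/2$, and the denominator is at least $\vartheta$. For $z_0,\dots,z_w\in[\frac14,\frac34]$, define a code and its decoding by
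\begin{equation}\label{eq:code}
\mathsf c_j=z_0+\sum_{i=1}^wn^{i-1}\fl(nz_i+j\Delta),\qquad\hat z_i=\fr(n^{-i}\mathsf c_j)\quad(0\le i\le w).
\end{equation}
We always have $\hat z_i\in[0,1]$. If $\chi_j(z)>0$, then the numbers $\fl(nz_i+j\Delta)$ are integers within $1$ of $nz_i$. They are the digits of $\mathsf c_j$ in base $n$, and $z_0$ is its fractional part. The fractional part of $n^{-i}\mathsf c_j$ is then within $2/n$ of $z_i$, and so lies in $[\frac18,\frac78]$. Therefore
\begin{equation}\label{eq:good}
\chi_j(z)>0\quad\Longrightarrow\quad|\hat z-z|_\infty\le2/n.
\end{equation}

The remaining difficulty is to make a wrongly decoded load harmless. We embed the factor in a flow and run the flow for time $\chi_j$ with the $j$th code.

\begin{proposition}\label{prop:coarse}
Under \eqref{eq:regime}, every coarse factor is realized accurately by a tame program of length $h^{-1}\plog$.
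\end{proposition}

\begin{proof}
Lemma~\ref{lem:borrow} is now used with $m=m_*$ and with the whole mesh as the box. It performs the change to the coordinates \eqref{eq:scalar}, and back, one cell of $\QQ_{k_*}$ at a time. We may assume that $|y|,|\bx|_\infty\le M$, with $M=\poly$.

\emph{Step 1: a flow.} Let $\theta$ and $\beta$ be $C^1$ piecewise polynomials as follows. We have $0\le\theta'\le1$, $\theta(y)=y$ for $y\le M$, and $\theta$ is constant for $y\ge M+1$. The function $\beta$ equals $1$ for $y\le M+1$ and $0$ for $y\ge M'$, and $|\beta'|\le C/M'$. Put
\[
\Gamma_\bx(y)=y+\beta(y)\,\varphi(\bx+\theta(y)p).
\]
For $y\le M+1$, its derivative lies between $1$ and a slope of the factor. For larger $y$, it lies in $[\frac12,\frac32]$ if $|\bx|_\infty\le3M$ and $M'=\poly$ is large. Thus $\Gamma_\bx$ and $\Gamma_\bx^{-1}$ satisfy the hypotheses of Lemma~\ref{lem:scalar}. Moreover, $\Gamma_\bx=\psi_\bx$ on $(-\infty,M]$, and $\Gamma_\bx$ is the identity on $[M',\infty)$. For $\Lambda=\poly$ large, the maps
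\[
S_\bx^\tau(y)=\Gamma_\bx^{-1}\bigl(\Gamma_\bx(y)+\tau\Lambda\bigr)
\]
satisfy
\begin{equation}\label{eq:flow}
S_\bx^{\tau}\circ S_\bx^{\tau'}=S_\bx^{\tau+\tau'},\qquad S^0_\bx=\mathrm{id},\qquad S_\bx^1(y)=\psi_\bx(y)+\Lambda\quad(|y|\le M).
\end{equation}
They are $C$-Lipschitz in $y$ and $\poly$-Lipschitz in $\bx$, uniformly in $\tau$.

\emph{Step 2: making room.} By Lemmas~\ref{lem:scalar} and~\ref{lem:access}, the shears needed for $\Gamma_\bx^{\pm1}$ are given by circuits with queries. Let $w-1=\plog$ bound their number of operations and queries. Choose $w+1$ registers of $\bx$, and rescale them by $t\mapsto\frac12+t/(6M)$, so that they hold $z_0,\dots,z_w\in[\frac13,\frac23]$. For a given $j$, let $\hat\bx$ be $\bx$ with these entries replaced by the decoded values \eqref{eq:code}, scaled back. In all cases $|\hat\bx|_\infty\le3M$. We show how to apply $\Gamma_{\hat\bx}^{\pm1}$ to $y$.

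A shear, performed by Lemma~\ref{lem:borrow}, replaces $z_0$ by $\mathsf c_j$. Now $\hat\bx$ is determined without reading $z_1,\dots,z_w$. We apply Lemma~\ref{lem:scalar} with $t=z_1$, and perform each of its shears as follows. Multiply $z_2,\dots,z_w$ by a small $\delta$. Run the circuit, adding the result of each operation or query to a new one of these registers. Operations are performed after routing. Queries are performed by Lemma~\ref{lem:borrow}, where $Z$ contains those of $y,z_0,\dots,z_w$ that are neither read nor written. If a patch contains chosen registers, its machine reads $\mathsf c_j$ instead and decodes them.

This is a tame reversible program, so a moderate $1/\delta$ makes its result accurate. Add the result to the target register, run the circuit backward, and undo the scaling. No increment depends on the target, so all other registers are restored exactly. When the scalar update is complete, we subtract the sum in \eqref{eq:code} to recover $z_0$.

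\emph{Step 3: combining the codes.} For $j=0,\dots,w$ in turn, apply $\Gamma_{\hat\bx}$, add $\chi_j(z)\Lambda$ to $y$ by Lemma~\ref{lem:borrow}, and apply $\Gamma_{\hat\bx}^{-1}$. Finally subtract $\Lambda$ and undo the rescaling.

If performed without error, the $j$th round is $S_{\hat\bx}^{\chi_j(z)}$. When $\chi_j(z)=0$, this is the identity, however wrong $\hat\bx$ is. Otherwise it differs from $S_\bx^{\chi_j(z)}$ by at most $\poly/n$, by \eqref{eq:good}. Since $\sum_j\chi_j=1$, it follows from \eqref{eq:flow} that the result is within $(w+1)\poly/n$ of $\psi_\bx(y)$. We fix $n=\poly$ so that this is as small as required.

Now let the shears and scalar updates have error at most $\eta$. Each use of Step~2 changes $z_1$ by at most $\eta$ and $z_0$ by at most $\eta\,\poly$, and it restores all other entries of $\bx$ exactly. As functions of $z_0$ and $z_1$, the quantities $\mathsf c_j$, $\hat\bx$ and $\chi_j$ have Lipschitz constants $\poly$, because $z_1$ supplies the lowest digit. Each round therefore differs from the error-free one by at most $\eta\,\poly$. A smaller $\eta$ completes the proof.
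\end{proof}

If \eqref{eq:regime} fails, the circuits may be larger than the mesh. In that case $N=\plog$, and we can afford a slow computation in a few registers.

\begin{lemma}\label{lem:bounded}
There is an absolute constant $w_0$ with the following property. If $N=\plog$, then a function of some registers that is given by a small circuit can be added accurately to another register by a tame reversible program of length $\plog$. The program borrows any $w_0$ further registers and restores them exactly.
\end{lemma}

\begin{proof}
Rescale the arguments to $z_1,\dots,z_w\in[\frac14,\frac34]$, and use \eqref{eq:chi} with $n$ large and moderate. The circuit amplifies errors by a moderate factor, so fixed point arithmetic with $\plog$ bits suffices. Hence a Boolean circuit with $\plog$ NAND gates computes an accurate value $v_j$ from the bits of the integers $\lfloor nz_i+j\Delta\rfloor$. We compute $\sum_j\chi_j(z)v_j$, one summand at a time.

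Suppose first that we have empty registers that may be overwritten. Bit $i$ of an integer $a\ge0$ equals $1$ exactly when the fractional part of $2^{-i-1}(a+\frac12)$ exceeds $\frac12$. This fractional part is at distance at least $2^{-i-2}$ from $0$, $\frac12$ and $1$. The bit can thus be read by $\fr$, with small $\vartheta$, followed by a steep ramp with values in $[0,1]$. We read the input bits from $\fl(nz_i+j\Delta)$ and keep all wire values as the bits of one register. A NAND gate reads two bits $b,b'$ and adds $2^i(1-bb')$ to that register, for a new position $i$. If $\chi_j(z)>0$, this gives $v_j$. Otherwise it gives a moderate number, which is multiplied by zero.

Folds, ramps, running sums and minima, and the two iterations in Section~\ref{sec:prelim} need only boundedly many registers. We thus obtain a computation with $\plog$ additions and multiplications, moderate values, and $w_0$ working registers. Replace each erasure, including the initial one, by a multiplication by a small $\delta$ with $1/\delta$ moderate. The result stays accurate, and after routing the program is tame and reversible. Add the result to the target and run the program backward.
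\end{proof}

\subsection{Universal approximation theorem}

\begin{theorem}\label{thm:main}
Let the domain and the meshes be as in Section~\ref{sec:prelim}, and assume (A1)--(A3). Let $\sigma$ be real analytic and not affine on some open interval, and let $R>0$. There are $C,h_0>0$ and $\mu=\mu(d,q)$ with the following property. For all $h\le h_0$, $0<\eps\le1/2$ and $r\in\mathbb N$, there is a Sparse FEONet $\NN$ of width $N$, connectivity $r$ and depth
\[
L\le C\Bigl(1+\frac1{rh}\Bigr)\log^\mu\frac1{h\eps}
\]
such that
\[
\sup_{\|f\|_{-1}\le R}\|\NN(f)-F^{-1}(f)\|_1\le\eps .
\]
Its weights and biases lie in $2^{-B}\mathbb Z\cap[-2^B,2^B]$, with $B\le C\log^\mu(1/(h\eps))$.
\end{theorem}

\begin{proof}
Suppose first that \eqref{eq:regime} holds. We apply $\Sigma$, the coarse factors by Proposition~\ref{prop:coarse}, the fine factors by Proposition~\ref{prop:fine}, and the scaling by $4^{-k_1}h^{-d}$. By Theorem~\ref{thm:fact}, the states between factors have size $\poly$, and errors grow by at most $\poly$. For a large constant $K$, we obtain a tame program of length $h^{-1}\plog$ with error at most $3\eps/4$.

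Suppose next that $\ell>h^{-\kappa}$. Then $1/h$, $N$ and the number of factors are $\plog$, and every machine is a small circuit. Take $k_*=k_0+1$. By Lemma~\ref{lem:solver}, the queries \eqref{eq:query} and the functions $\varphi$ in \eqref{eq:SM} are evaluated accurately by small circuits. The proof of Lemma~\ref{lem:access} does not use \eqref{eq:regime}, so the same holds for the initial factors. We realize every factor by the three steps in the proof of Proposition~\ref{prop:coarse}, now with $w=w_0+1$. The changes of coordinates take $N$ gates and routing. All other shears are performed by Lemma~\ref{lem:bounded}. Those of the scalar update borrow $z_2,\dots,z_w$. Those for $\mathsf c_j$ and $\chi_j$ borrow $w_0$ registers other than $y,z_0,\dots,z_w$, which exist for small $h_0$. The resulting program is tame, has length $\plog$, and has error at most $3\eps/4$.

In both cases Lemma~\ref{lem:net} gives the network. The exponents in the bounds $\plog$, and hence $\kappa$ and $\mu$, depend only on $d$ and $q$.
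\end{proof}

For $r=1$, the network has $N^{1+1/d}\,\plog$ weights. The bound on their bit length gives a generalization estimate for the empirical FEONet loss
\[
\mathcal L^M(\NN)=\frac1M\sum_{j=1}^M|F(\NN(f_j))-f_j|_2 .
\]

\begin{corollary}\label{cor:gen}
Under the assumptions of Theorem~\ref{thm:main}, let $f,f_1,\dots,f_M$ be independent samples from any distribution on $\{\|f\|_{-1}\le R\}$. Put $\ell'=\log(M/(h\eps))$. Let $\mathcal H$ be the class of Sparse FEONets with $r=1$, depth at most $Ch^{-1}\ell'^\mu$, and parameters as in Theorem~\ref{thm:main} with $B=\lceil C\ell'^\mu\rceil$, where $C$ is large. With probability at least $1-\delta$, every minimizer $\widehat\NN$ of $\mathcal L^M$ over $\mathcal H$ satisfies
\[
\mathbb P_f\bigl(\|\widehat\NN(f)-F^{-1}(f)\|_1>\eps\bigr)\le\frac{C'h^{-d-1}\ell'^{2\mu}+\log(1/\delta)}M .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\eps h^{C_1}/M$. For large $C_1$, minimality, equivalence of norms and (A2) show that $\widehat\NN$ has error at most $\eps$ on every sample. A fixed network whose error exceeds $\eps$ with probability more than $\tau$ has this property with probability at most $e^{-\tau M}$. Since $\log|\mathcal H|\le C'h^{-d-1}\ell'^{2\mu}$, a union bound completes the proof.
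\end{proof}

\subsection{Lower bounds}

The next theorem shows that the depth is optimal up to the logarithmic factor, and that some condition on $\sigma$ is needed. Part (a) is a receptive field argument. Part (b) adapts the level set argument of Hanin and Sellke \cite{HS}.

\begin{theorem}\label{thm:lower}
Assume (A1) and (A2). There are $c,h_0>0$ with the following property. Let $h\le h_0$, and let a Sparse FEONet $\NN$ satisfy $\|\NN(f)-F^{-1}(f)\|_1\le cR$ for all $\|f\|_{-1}\le R$.
\begin{itemize}
\item[(a)] For any activation, $Lr\ge c/h$.
\item[(b)] If the activation is ReLU, then $\NN$ is affine on $\{\|f\|_{-1}\le R/2\}$, whatever $L$ and $r$ are.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Fix a smooth function with compact support in $D$ that equals $1$ near a closed ball. Let $u$ be $\theta$ times its interpolant, where $\theta=c_1R$ is so small that $\|F(u)\|_{-1}\le R/2$. Let $B_\rho$ be a smaller concentric ball of radius $\rho$. Define $g$ by the integral that defines $F(u)$, restricted to $B_\rho$. Then $\|g\|_{-1}\le C\theta\rho^{d/2}$, and $f=F(u)-g$ has $f_i=0$ whenever $\operatorname{supp}\phi_i\subset B_\rho$. Take $s>2$ with $H^1_0\subset L^s$. By H\"older's inequality and (A2),
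\[
\|F^{-1}(f)-u\|_{L^2(B_\rho)}\le C\rho^{d/2-d/s}\,\theta\rho^{d/2}.
\]
For a small fixed $\rho$, we thus have $\|f\|_{-1}\le R$ and $\|F^{-1}(f)\|_{L^2(B_{\rho/2})}\ge c_2R$. If $(Lr+2)h<\rho/2$, then $\NN(f)=\NN(0)$ on $B_{\rho/2}$. Since $F^{-1}(0)=0$, this contradicts the error bound for small $c$.

(b) Let $\Omega_0=\R^N$, and let $\Omega_j$ be the open set of inputs for which all pre-activations in the first $j$ layers are positive. We claim that every $f\notin\Omega_j$ is the start of an unbounded path on which $z^{(j)}$ is constant. If $f\notin\Omega_{j-1}$, this follows by induction. Otherwise, the $j$th pre-activation is an affine map on $\overline{\Omega_{j-1}}$, with a square matrix $W$, and some component $i$ of it is nonpositive at $f$. There is $v\ne0$ with $Wv=0$ or $Wv=-e_i$. Along the ray $f+tv$, the value $z^{(j)}$ is constant until the ray first leaves $\Omega_{j-1}$. If it leaves, we continue from that point by induction. This proves the claim.

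If $\|f\|_{-1}\le R/2$ and $f\notin\Omega_{L-1}$, we obtain $f'$ with $\|f'\|_{-1}=R$ and $\NN(f')=\NN(f)$. Then
\[
R/2\le\|f-f'\|_{-1}\le C\|F^{-1}(f)-F^{-1}(f')\|_1\le2CcR,
\]
which is false for small $c$. Hence the smaller ball lies in $\Omega_{L-1}$, where $\NN$ is affine.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Nonlinear diffusion and indefinite problems}

Every strongly monotone problem satisfies (A2). An example is
\[
\ba(x,t,\xi)=\alpha(x)\Bigl(2+\frac1{1+|\xi|^2}\Bigr)\xi,\qquad b=0,
\]
where $\alpha$ is measurable and lies between two positive constants. Assumption (A1) holds because $\partial_\xi\ba\ge\alpha I$. Assumption (A3) holds because $\nabla u$ is constant on each element.

A uniquely solvable linear elliptic problem with bounded coefficients satisfies (A2) for small $h$ \cite{SW}. This property persists under perturbations with a small Lipschitz constant. For instance, the theorem covers $-\Delta u-k^2u+\delta|\nabla u|^2/(1+|\nabla u|^2)=f$ when $k^2$ is not an eigenvalue and $\delta$ is small.

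\subsection{Burgers' equation}

Consider $-\nu u''+uu'=f$ on $(-1,1)$ with zero boundary values and any fixed $\nu>0$. Testing with the solution gives $\|u\|_1\le R/\nu$, and hence $|u|\le M$ for a constant $M$. Replace $u^2/2$ by $\mathsf g(u)$, where $\mathsf g(0)=0$ and $\mathsf g'(t)=\operatorname{median}\{-M,t,M\}$. The same estimate holds for the modified problem. The two Galerkin problems therefore have the same solutions for $\|f\|_{-1}\le R$.

The flux $\ba=\nu\xi-\mathsf g(t)$ satisfies (A1). For (A3), we need the mean of $\mathsf g$ between two nodal values. After lengthening this interval by $\eta^2$, the mean is a difference quotient of a piecewise cubic, with denominator at least $\eta^2$.

Suppose that (A2) fails as $h\to0$. Then there are $e_h$ with $\|e_h\|_1=1$ and coefficients $|\beta_h|\le M$ for which the discrete residual of $-\nu e_h''+(\beta_he_h)'$ tends to zero. Along a subsequence, $e_h\to e$ uniformly and weakly in $H^1_0$, and $\beta_h\to\beta$ weakly-$*$. In the limit, $\nu e'-\beta e$ is constant. Thus $e\exp(-\nu^{-1}\int\beta)$ is monotone and vanishes at both ends, so $e=0$. Now \eqref{eq:garding} gives $\|e_h\|_1\to0$, a contradiction.

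Theorem~\ref{thm:main} therefore covers the Burgers problem and the Swish activation used in \cite{KKS}. For ReLU, the error has a positive lower bound that is independent of the depth and of small $h$. Indeed, by Theorem~\ref{thm:lower}(b), a small error $\eps$ implies $\|F^{-1}(f)+F^{-1}(-f)\|_1\le4\eps$ on the smaller ball. Take $f=F(u)$, where $u$ interpolates a fixed small nonzero smooth function with zero boundary values. Then $\|F(u)+F(-u)\|_{-1}\le C\eps$, while $F(u)+F(-u)=(u^2)'$ has norm bounded below.

\section{Concluding Remarks}\label{sec:end}

For the problems and activations considered here, one neuron per node is enough. The product of depth and connectivity need exceed the diameter of the mesh graph only by a polylogarithmic factor.

The result concerns existence, and it does not show that gradient descent finds the weights. The exponent $\mu$ is large, and we have not tried to reduce it. The weights have few bits but can be quasi-polynomially large, so we make no claim about the product of the layer norms studied in \cite{KKS}. It remains open whether that product can be controlled for nonlinear problems, and whether the logarithmic factor can be removed when $\eps$ is a power of $h$. Graded meshes and saddle point systems, such as the Navier--Stokes equations, are also left open.

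\end{document}
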